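# The Critical Dictionary Size for Sketched Subspace Clustering with Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched subspace clustering encodes each of $N$ data vectors in a dictionary made of $n$ data-independent linear combinations of them, and then clusters the $k$-nearest neighbor graph of the codes. Its known guarantees concern representation error, and only require $n$ to be somewhat larger than the rank of the data. The present paper finds the worst-case exponent of $n$ that correct clustering requires. Fix $k$ and the number $K\ge2$ of subspaces, and let the ambient dimension be $N^{o(1)}$ but larger than every power of $\log N$. The critical size is $N^{1-1/(2K)}$ for Gaussian, Rademacher and Hadamard sketches, $N^{1-1/(2K-1)}$ for sparse embeddings, and $N^{o(1)}$ for column sampling. Below the critical exponent, a noise-free union of hyperplanes (with unnormalized data) is clustered at chance level. This holds for every encoder that sees one datum and the dictionary, and for every algorithm applied to the graph, with edge weights of $O(\log N)$ bits. Above it, a moment-based encoder, not claimed to be efficient, clusters i.i.d. data from every symmetric, well-conditioned union of subspaces of known dimensions. Both bounds follow from one criterion that applies to arbitrary sketching matrices.

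## I. Introduction

Large datasets are routinely compressed before they are analyzed. Random projections are a popular way of doing so, because they can be drawn without looking at the data and they preserve Euclidean geometry. Whether they preserve what a given learning task needs has to be settled task by task.

In subspace clustering (SC), the task is to group the columns of a $D\times N$ matrix $\mathbf X$ according to which of $K$ unknown subspaces contains them. Sparse SC (SSC) [2], low-rank representation (LRR) [3] and least-squares regression (LSR) [4] use $\mathbf X$ as its own dictionary, which is costly for large $N$.

The Sketch-SC method of Traganitis and Giannakis [1] uses instead the dictionary $\mathbf B=\mathbf X\mathbf R$, where $\mathbf R$ is an $N\times n$ Johnson–Lindenstrauss transform (JLT). Each datum is encoded in $\mathbf B$, and spectral clustering is run on the $k$-nearest neighbor graph of the codes. For data of rank $\rho$, it is shown in [1] that $n$ of order $\rho\log\rho$ preserves the range of $\mathbf X$, and the representation error is bounded. One may hope to upgrade these results to a clustering guarantee at a comparable $n$, perhaps with a better regularizer or a better graph algorithm.

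The goal of this paper is to show that no such upgrade holds in the worst case, and to find the size that does suffice. Let $\mathbf P$ be the orthogonal projector onto $\mathrm{range}(\mathbf R)$, and define

$$\Phi(\mathbf R):=\sum_{i,j=1}^N[\mathbf P]_{ij}^{2K}. \tag{1}$$

Fix $K$ and $k$, and let $D$ grow faster than every power of $\log N$. If $\Phi(\mathbf R)\le D^{-4K}$, there is a union of $K$ hyperplanes on which every column-wise encoder, followed by any algorithm on the graph, has accuracy at most $1/K+o(1)$. If $\Phi(\mathbf R)$ exceeds a fixed power of $D$, the same architecture with a suitable encoder attains accuracy $1-o(1)$ on all symmetric, well-conditioned unions of subspaces of known dimensions.

For two hyperplanes and $D=N^{o(1)}$, a Gaussian dictionary thus needs $N^{3/4+o(1)}$ atoms, whereas $N^{o(1)}$ sampled data vectors suffice.

Section II gives the data model and reviews earlier work. Section III describes the class of schemes, the hard instance and the encoder. Section IV states the bounds, and Section V concludes. All proofs are in Appendix A.

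**Notation:** Bold lowercase and uppercase letters are vectors and matrices, and $[N]:=\{1,\dots,N\}$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm of a matrix or tensor is $\|\cdot\|_F$. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$, with $\gamma:=\gamma_D$. Total variation distance is $\mathrm{TV}$. The positive constants $c,C$ may change from line to line, and depend only on the fixed parameters $K$, $k$ and $b$ below.

## II. Preliminaries

### A. SC problem statement

Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$, with $K\ge2$, be linear subspaces with dimensions $d_a$ and orthogonal projectors $\boldsymbol\Pi_a$. The labelled points $(\mathbf x_i,\ell_i)$, $i\in[N]$, are i.i.d. copies of a pair $(\mathbf x,\ell)$ with $\mathbf x\in\mathcal S_\ell$. Only $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$ is observed. The *accuracy* of an estimate $\hat\ell\in[K]^N$ is its fraction of correct labels, maximized over permutations of $[K]$.

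**Definition 1.** For $\kappa\ge\max(D,2)$, the law of $(\mathbf x,\ell)$ is *$\kappa$-regular* if the following hold for all $a\ne a'$:

1. $\mathbf x$ and $-\mathbf x$ have the same law, and $\mathbb E\|\mathbf x\|^{4K}\le\kappa^{4K}$;
2. $\Pr\{\ell=a\}\ge1/\kappa$;
3. $\|(\mathbf I-\boldsymbol\Pi_{a'})\boldsymbol\Pi_a\|\ge1/\kappa$;
4. $\Pr\{|\mathbf u^\top\mathbf x|\le t\mid\ell=a\}\le\kappa t$ for all $t>0$ and all unit vectors $\mathbf u\in\mathcal S_a$.

The subspaces may intersect. Condition 3 only prevents one from nearly containing another.

### B. Prior work

Most analyses of SC under random projections multiply $\mathbf X$ on the left, which reduces $D$ and keeps the data vectors separate [5]–[7]. The dictionary of [1] mixes different data vectors, so those results do not apply to it. Lower bounds are known for subspace embeddings [8], for coresets for projective clustering [9], and for streaming algorithms that must output assignments from their memory alone [10]. Sketch-SC lies outside these models, since it revisits every datum after forming the sketch.

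Arora and Risteski [11] showed that a nearest-neighbor graph can be uninformative about latent labels, for a particular ratings model and a particular similarity. The lower bound here holds for every similarity, including those computed from a sketch of the same data.

The closest work on what linear mixtures reveal is by Fan, Shen, Wang and Wu [12]. They estimate the law of $N$ i.i.d. scalar coefficients from $n$ noisy linear measurements, and show that $n=N^{1-o(1)}$ is the sample complexity. They estimate moments recursively, and identify entrywise power sums such as (1) as the signal strength. Their squared error bound for the $p$th moment is of order $n^{-1}(N/n)^{2p^2}$, which they note is not tight. They also show that $n\gg N^{2/3}$ suffices for the third moment under a Gaussian design. Lemmata 4 and 5 below are noise-free, fixed-order counterparts of their results, with matching exponents. They serve as tools, and the main task here is to bound what the graph reveals about individual labels.

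Several other ideas are borrowed. Hiding a moment-matched law in a random subspace is due to Diakonikolas, Kane and Stewart [13]. Moment matching has been used for mixtures of regressions [14] and for subspace recovery [15]. Identifying a union of subspaces through a vanishing polynomial is the principle of generalized PCA [16]. The proofs also use a cumulant-type expansion [17], the Gaussian mechanism of differential privacy [18], and sandwiching by local functions, as in the study of limited independence [19].

## III. Sketched Schemes

### A. The class of schemes

Fix integers $k,b\ge1$. Let $\mathbf R\neq\mathbf 0$ be an $N\times n$ matrix chosen independently of the data, and let $\mathbf B=\mathbf X\mathbf R$.

**Definition 2.** A *sketched scheme* has three stages.

1. For each ordered pair $i\ne j$, it computes a real dissimilarity $\Delta_{ij}(\mathbf x_i,\mathbf x_j;\mathbf B)$ and a weight $\omega_{ij}(\mathbf x_i,\mathbf x_j;\mathbf B)$. The weights lie in a fixed set of at most $N^b$ values.
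2. It forms a graph $\mathcal G$. Row $i$ of $\mathcal G$ is the ordered list $\mathcal K_i$ of the $k$ indices $j$ with smallest $\Delta_{ij}$, together with their weights. Ties go to the smaller index.
3. It computes $\hat\ell$ from $(\mathcal G,\mathbf B)$.

All maps are arbitrary Borel functions. They may depend on $\mathbf R$ and on independent randomness.

Taking $\Delta_{ij}=\|\mathbf a_i-\mathbf a_j\|$ covers every encoder of the form $\mathbf a_i=\psi(\mathbf x_i;\mathbf B)$. In particular, it covers

$$\mathbf a_i\in\arg\min_{\mathbf a}\ h(\mathbf a)+\lambda L(\mathbf x_i-\mathbf B\mathbf a)$$

for any $h$, $L$ and $\lambda$ that are fixed in advance or computed from $\mathbf B$. Sketch-LSR and Sketch-SSC of [1] are of this form, with or without the additional left projection used there. The noise-free form of Sketch-LRR, with codes $\mathbf B^\dagger\mathbf x_i$, is also covered. The penalized form of Sketch-LRR couples the columns, and is not covered.

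### B. A hard union of hyperplanes

Let $\mathbf u_a:=(\cos(\pi a/K),\sin(\pi a/K))^\top$ for $a\in[K]$, and let $\ell$ be uniform on $[K]$.

**Lemma 1.** *There exist $\sigma\in(0,1)$ and a bounded symmetric random variable $\xi$, depending only on $K$, with the following property. If $\xi$, $\ell$ and $g\sim\gamma_1$ are independent, then the law $\nu$ of $\mathbf z:=(\xi+\sigma g)\mathbf u_\ell$ has the same moments as $\gamma_2$ up to order $2K-1$.*

For a $D\times2$ matrix $\mathbf V$ with orthonormal columns, let $\mu_{\mathbf V}$ be the law of $(\mathbf x,\ell)$, where

$$\mathbf x=\mathbf V\mathbf z+(\mathbf I-\mathbf V\mathbf V^\top)\mathbf g \tag{2}$$

and $\mathbf g\sim\gamma$ is independent of $(\mathbf z,\ell)$. Cluster $a$ lies exactly on the hyperplane $\mathrm{span}(\mathbf V\mathbf u_a)\oplus\mathrm{range}(\mathbf V)^\perp$.

The clusters are balanced, the covariance of $\mathbf x$ is $\mathbf I$, and the hyperplanes meet at angles of at least $\pi/K$. Within each cluster, every unit projection has an independent Gaussian summand of variance at least $\sigma^2$. Hence $\mu_{\mathbf V}$ is $D$-regular for all large $D$.

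### C. A moment-based encoder

The polynomial $\prod_a\|(\mathbf I-\boldsymbol\Pi_a)\mathbf x\|^2$ has degree $2K$ and vanishes on the data. This suggests the following scheme.

**Algorithm 1.**

1. From $\mathbf B$, compute an estimate $\hat{\mathsf M}$ of $\mathsf M:=\mathbb E[\mathbf x^{\otimes2K}]$, using Lemma 5 and polarization.
2. Choose orthogonal projectors $\hat{\boldsymbol\Pi}_a$ of ranks $d_a$ that minimize $\langle\hat{\mathsf M},\bigotimes_a(\mathbf I-\hat{\boldsymbol\Pi}_a)\rangle$.
3. Encode $\mathbf x_i$ by the standard basis vector $\mathbf e_a$, where $a$ minimizes $\|(\mathbf I-\hat{\boldsymbol\Pi}_a)\mathbf x_i\|$.
4. Return the connected components of the undirected $k$-nearest neighbor graph of the codes.

Step 2 is non-convex. The algorithm shows what the dictionary determines, and no claim is made about its running time.

## IV. Performance Analysis

The first theorem is the main result.

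**Theorem 1.** *Fix $K\ge2$, $k$ and $b$. Let $N\to\infty$ with $\log D/\log\log N\to\infty$, and suppose that*

$$\Phi(\mathbf R)\le D^{-4K}.$$

*Draw $\mathbf V$ uniformly at random, and then draw the data i.i.d. from $\mu_{\mathbf V}$. Every sketched scheme has expected accuracy at most $1/K+o(1)$, uniformly over $\mathbf R$ and the scheme. This remains true if the last stage of the scheme is given $\mathbf V$.*

The graph therefore does not reveal the labels even to an algorithm that knows the true subspaces. The next theorem shows that $\Phi$ is the right criterion, up to powers of $D$.

**Theorem 2.** *There are constants $C_0=C_0(K)$ and $\kappa_0=\kappa_0(K,k)$ such that the following holds. Let the data be i.i.d. from a $\kappa$-regular law with $\kappa\ge\kappa_0$ and known dimensions $d_1,\dots,d_K$. If*

$$\Phi(\mathbf R)\ge\kappa^{C_0},$$

*then Algorithm 1 has accuracy at least $1-1/\kappa$ with probability at least $1-C/\kappa$.*

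It remains to evaluate $\Phi$ for the types of JLT considered in [1]. *Gaussian* and *Rademacher* sketches have i.i.d. entries. A *Hadamard* sketch consists of $n$ distinct, uniformly chosen columns of an $N\times N$ Hadamard matrix, with random row signs. A *sparse embedding* has one entry $\pm1$ in each row, in independent uniform positions. *Column sampling* uses $n$ distinct columns of $\mathbf I$.

**Proposition 1.** *Let $1\le n\le N/\log^2N$. With probability $1-o(1)$, Gaussian, Rademacher and Hadamard sketches satisfy*

$$\frac{n^{2K}}{N^{2K-1}}\le\Phi(\mathbf R)\le C\log^{2K}N\left(\frac{n^{2K}}{N^{2K-1}}+\frac{n^K}{N^K}\right),$$

*and sparse embeddings satisfy $\Phi(\mathbf R)=\Theta(n^{2K-1}/N^{2K-2})$. Column sampling has $\Phi(\mathbf R)=n$.*

**Corollary 1.** *Fix $K\ge2$, $k$ and $b$. Let $D=N^{o(1)}$ with $\log D/\log\log N\to\infty$, and let $n=N^{\beta+o(1)}$ for a fixed $\beta\in[0,1)$. Define $\beta^*$ as follows.*

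| Sketch | $\beta^*$ |
|---|---|
| Gaussian, Rademacher, Hadamard | $1-\frac1{2K}$ |
| Sparse embedding | $1-\frac1{2K-1}$ |
| Column sampling | $0$ |

*If $\beta<\beta^*$, every sketched scheme has expected accuracy at most $1/K+o(1)$ on some $D$-regular union of $K$ hyperplanes. If $\beta>\beta^*$, Algorithm 1 has expected accuracy $1-o(1)$ on every $D$-regular law with known dimensions.*

**Remark 1.** If $\mathbf R$ has rank $n$, then $\sum_i[\mathbf P]_{ii}=\sum_{i,j}[\mathbf P]_{ij}^2=n$, and so

$$\frac{n^{2K}}{N^{2K-1}}\le\sum_i[\mathbf P]_{ii}^{2K}\le\Phi(\mathbf R)\le n\max_i[\mathbf P]_{ii}^{2K-2}\le n. \tag{3}$$

Thus no sketch that spreads its weight evenly, in the sense that $\max_i[\mathbf P]_{ii}\le N^{o(1)}n/N$, has a smaller critical exponent than the sparse embedding. Conversely, appending $n_0$ raw data vectors to any dictionary ensures that $\Phi\ge n_0$.

**Remark 2.** Theorem 1 is consistent with the range preservation proved in [1]. A Gaussian dictionary with $n\ge D$ almost surely represents every datum exactly. It is not claimed that batch SSC, LRR or LSR succeed on (2). The comparison is between different dictionaries within the same architecture.

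## V. Conclusions and Future Work

The present paper determined the worst-case exponent of the dictionary size for sketched SC with column-wise encoders and nearest-neighbor graphs, in the regime of Corollary 1. For the usual JLTs the exponent tends to one as $K$ grows, although the rank of the data is $N^{o(1)}$. Open directions include lower bounds for data normalized before sketching and for encoders that couple the columns, as well as an efficient version of Algorithm 1.

## Appendix A: Technical Proofs

If the columns of $\mathbf Q$ are an orthonormal basis of $\mathrm{range}(\mathbf R)$, then $\mathbf X\mathbf R$ and $\mathbf X\mathbf Q$ determine each other. In Lemma 5 and in the proofs of the two theorems, it is therefore assumed that $\mathbf R^\top\mathbf R=\mathbf I$. With $\mathbf r_i^\top$ denoting the rows of $\mathbf R$, one has $\mathbf B=\sum_i\mathbf x_i\mathbf r_i^\top$ and $[\mathbf P]_{ij}=\mathbf r_i^\top\mathbf r_j$.

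### A. Supporting Lemmata

*Proof of Lemma 1.* Let $t$ be a symmetric random variable whose absolute value is distributed as the norm of a $\gamma_2$ vector. The angle of $t\mathbf u_\ell$ is uniform on $2K$ equispaced points. These points integrate trigonometric polynomials of degree below $2K$ exactly, so $t\mathbf u_\ell$ matches the moments of $\gamma_2$ up to order $2K-1$. It thus suffices to match the moments of $t$ up to that order.

Put $m_p(\sigma):=\mathbb E(t+\mathrm i\sigma g')^p$, with $g'\sim\gamma_1$ independent. These numbers are real, and vanish for odd $p$. The Hankel matrix $[m_{p+q}(\sigma)]_{p,q=0}^K$ is positive definite at $\sigma=0$, and hence at some $\sigma\in(0,1)$. Gauss quadrature gives a finitely supported $\xi$ with moments $m_p(\sigma)$ for $p<2K$, and a random sign makes it symmetric. For such $p$,

$$\mathbb E(\xi+\sigma g)^p=\mathbb E\big(t+\sigma(g+\mathrm ig')\big)^p=\mathbb Et^p.\qquad\blacksquare$$

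**Lemma 2** (matrix Chernoff bound [20]). *Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\eta$. If its mean is $\succeq\mu\mathbf I$, then the sum is $\succeq\mu\mathbf I/2$ except with probability at most $d\,e^{-\mu/(8\eta)}$.*

**Lemma 3** ([21, Ch. 7]). *For $1\le m\le D-4$, a $2\times m$ block $\mathbf U$ of a uniformly random $D\times D$ orthogonal matrix has density*

$$(2\pi)^{-m}\prod_{j=1}^m(D-1-j)\cdot\det(\mathbf I-\mathbf U\mathbf U^\top)^{(D-m-3)/2}$$

*on $\{\|\mathbf U\|<1\}$, and zero elsewhere.*

**Lemma 4.** *Let finitely many vectors $\mathbf r_i\in\mathbb R^n$ satisfy $\sum_i\mathbf r_i\mathbf r_i^\top\succeq\mathbf I$ and $\phi:=\sum_{i,j}(\mathbf r_i^\top\mathbf r_j)^{2K}\le1$. For independent $\mathbf z_i\sim\nu$ and $\mathbf g_i\sim\gamma_2$,*

$$\mathrm{TV}\Big(\sum_i\mathbf z_i\otimes\mathbf r_i,\ \sum_i\mathbf g_i\otimes\mathbf r_i\Big)\le C\sqrt\phi+Cn\exp\big(-c\phi^{-1/(2K)}\big).$$

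*Proof.* Note that $\|\mathbf r_i\|^2\le\eta:=\phi^{1/(2K)}\le1$. Unless the claim is trivial, Lemma 2 applied to a random split gives a partition of the indices into $\mathcal I_1,\mathcal I_2$, with $\sum\mathbf r_i\mathbf r_i^\top\succeq\mathbf I/4$ over each part. Replace $\mathbf z_i$ by $\mathbf g_i$ first on $\mathcal I_1$, and then on $\mathcal I_2$.

For the first replacement, condition on $(\xi_i,\ell_i)_{i\in\mathcal I_2}$. The sum over $\mathcal I_2$ is then Gaussian, with covariance $\sigma^2\sum_{i\in\mathcal I_2}\mathbf u_{\ell_i}\mathbf u_{\ell_i}^\top\otimes\mathbf r_i\mathbf r_i^\top$. Since $\mathbb E\,\mathbf u_\ell\mathbf u_\ell^\top=\mathbf I/2$, this covariance is $\succeq\sigma^2\mathbf I/16$ except with probability $2ne^{-1/(64\eta)}$. For the second replacement, the sum over $\mathcal I_1$ is Gaussian with covariance $\succeq\mathbf I/4$.

In both cases it remains to bound the change in $\mathbb Eh(\sum_{i\in\mathcal I}\mathbf y_i\otimes\mathbf r_i)$ when the law of the i.i.d. $\mathbf y_i$ passes from $\gamma_2$ to $\nu$. Here $\mathcal I$ is the part being replaced, and $h$ is a $[0,1]$-valued function convolved with $\mathcal N(\mathbf 0,\sigma^2\mathbf I/16)$. Bessel's inequality for Hermite polynomials gives the dimension-free bound $\|\nabla^ph\|_F\le\sqrt{p!}\,(4/\sigma)^p$ at every point.

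Let $\mathbf y_i\sim\nu_\theta:=\theta\nu+(1-\theta)\gamma_2$, and let $\psi_i(\mathbf y)$ be the expectation of $h$ with $\mathbf y_i$ fixed at $\mathbf y$. Then

$$\frac{d}{d\theta}\mathbb Eh=\sum_{i\in\mathcal I}\int\psi_i\,d(\nu-\gamma_2).$$

There are coefficients $c_\alpha(\theta)$ such that, for all polynomials $q$ on $\mathbb R^2$ of degree below $4K$,

$$\int q\,d(\nu-\gamma_2)=\sum_{|\alpha|<4K}c_\alpha(\theta)\int\partial^\alpha q\,d\nu_\theta. \tag{4}$$

Indeed, on monomials (4) is a triangular system with diagonal entries $\alpha!$. It gives $|c_\alpha(\theta)|\le C$ and, by Lemma 1, $c_\alpha(\theta)=0$ for $|\alpha|<2K$.

The derivatives of $\psi_i$ of order $4K$ are at most $C\|\mathbf r_i\|^{4K}$. By Taylor's theorem, (4) holds for $\psi_i$ up to an error $C\|\mathbf r_i\|^{4K}$, and these errors sum to at most $C\phi$. Finally, for $|\alpha|\ge2K$,

$$\sum_{i\in\mathcal I}\int\partial^\alpha\psi_i\,d\nu_\theta=\Big\langle\mathbb E\nabla^{|\alpha|}h,\ \sum_{i\in\mathcal I}(\mathbf e_1\otimes\mathbf r_i)^{\otimes\alpha_1}\otimes(\mathbf e_2\otimes\mathbf r_i)^{\otimes\alpha_2}\Big\rangle.$$

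The second tensor has squared norm $\sum_{i,j\in\mathcal I}(\mathbf r_i^\top\mathbf r_j)^{|\alpha|}\le\phi$. Hence $|\frac d{d\theta}\mathbb Eh|\le C\sqrt\phi$, and integrating over $\theta\in[0,1]$ finishes the proof. $\blacksquare$

The next lemma follows the recursive strategy of [12], with cumulants in place of moments.

**Lemma 5.** *Suppose that $\Phi:=\Phi(\mathbf R)\ge1$. There is a function $\hat m$ on $\mathbb R^n$ with the following property. If $y_1,\dots,y_N$ are i.i.d. and symmetric with $\mathbb Ey_1^{4K}\le1$, then for all $t\ge1$,*

$$\Pr\Big\{\Big|\hat m\Big(\sum_iy_i\mathbf r_i\Big)-\mathbb Ey_1^{2K}\Big|>Ct^C\Phi^{-1/2}\Big\}\le C/t^2.$$

*Proof.* Let $c_p$ be the cumulants of $y_1$, which vanish for odd $p$. Put $\mathsf T_p:=\sum_i\mathbf r_i^{\otimes p}$. For even $p$ with $2\le p\le2K$, one has $\|\mathsf T_p\|_F^2=\sum_{i,j}[\mathbf P]_{ij}^p\ge\Phi$. Define symmetric tensors $\mathsf A_p$ by the power series

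$$\sum_{p\ge0}\langle\mathsf A_p,\mathbf v^{\otimes p}\rangle=\exp\Big(\mathbf v^\top\sum_iy_i\mathbf r_i-\sum_{p=2}^{2K}\frac{c_p}{p!}\langle\mathsf T_p,\mathbf v^{\otimes p}\rangle\Big). \tag{5}$$

The right side factors as $\prod_i\sum_{j\ge0}h_j(y_i)(\mathbf v^\top\mathbf r_i)^j$, where $h_j$ is a polynomial of degree $j$ and $h_0=1$. By the definition of cumulants, $\mathbb Eh_j(y_1)=0$ for $1\le j\le2K$. Also $\mathbb Eh_j(y_1)^2\le C$ in this range.

For a deterministic symmetric tensor $\mathsf U$ of order $p\le2K$,

$$\langle\mathsf A_p,\mathsf U\rangle=\sum_{|\alpha|=p}\prod_ih_{\alpha_i}(y_i)\,\Big\langle\mathsf U,\bigotimes_i\mathbf r_i^{\otimes\alpha_i}\Big\rangle.$$

Terms whose multi-indices have different supports are orthogonal, and each support occurs at most $2^p$ times. Therefore

$$\mathbb E\langle\mathsf A_p,\mathsf U\rangle^2\le C\sum_{i_1,\dots,i_p}\langle\mathsf U,\mathbf r_{i_1}\otimes\dots\otimes\mathbf r_{i_p}\rangle^2=C\|\mathsf U\|_F^2. \tag{6}$$

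Define $\hat{\mathsf A}_p$ by (5) with estimates $\hat c_p$ in place of $c_p$, taking $\hat c_p=0$ for odd $p$. For $p=2,4,\dots,2K$ in turn, choose $\hat c_p$ so that $\langle\hat{\mathsf A}_p,\mathsf T_p\rangle=0$. This equation is linear in $\hat c_p$, with nonzero coefficient $-\|\mathsf T_p\|_F^2/p!$.

Put $\mathsf E_p:=(c_p-\hat c_p)\mathsf T_p/p!$. The series defining $\hat{\mathsf A}_p$ is (5) multiplied by $\exp(\sum_p\langle\mathsf E_p,\mathbf v^{\otimes p}\rangle)$. Expanding the equation for $\hat c_p$ and dividing by $\|\mathsf T_p\|_F$ gives

$$\|\mathsf E_p\|_F\le\sum|\langle\mathsf A_{p_0},\mathsf U_{p;p_1,\dots,p_j}\rangle|\,\|\mathsf E_{p_1}\|_F\cdots\|\mathsf E_{p_j}\|_F.$$

The sum runs over $j\ge0$ and $p_0+\dots+p_j=p$, with $p_0\ge0$ and with $p_1,\dots,p_j$ positive, even and smaller than $p$. The tensor $\mathsf U_{p;p_1,\dots,p_j}$ is the contraction of $\mathsf T_p/\|\mathsf T_p\|_F$ with the tensors $\mathsf T_{p_l}/\|\mathsf T_{p_l}\|_F$, $1\le l\le j$. It is deterministic and symmetric, and its norm is at most one.

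By (6), all these inner products are at most $t$ in absolute value, except with probability $C/t^2$. Induction on $p$ then gives $\|\mathsf E_p\|_F\le Ct^C$, and so $|\hat c_p-c_p|\le Ct^C\Phi^{-1/2}$. The moment $\mathbb Ey_1^{2K}$ is a fixed polynomial in the cumulants, and $\hat m$ is this polynomial evaluated at the $\hat c_p$. $\blacksquare$

### B. Main proofs

#### Proof of Theorem 1

It suffices to treat an arbitrary sequence of deterministic matrices and deterministic schemes. By (3), $\|\mathbf r_i\|\le1/D$ and $D\le N$. Every fixed power of $\log N$ is $D^{o(1)}$. Set

$$\varepsilon=\log^{-3}N,\quad\delta=e^{-\log^3N},\quad\Lambda=\lceil10\log\log N\rceil,\quad\Gamma=\tfrac1{20}\log D,\quad s=\lceil\log D\rceil.$$

**Step 1: Setting aside a few points as noise.** Put each index in a set $\mathcal T$ independently with probability $\varepsilon$. Call $i$ *touched* if $\{i\}\cup\mathcal K_i$ meets $\mathcal T$. The expected number of touched indices is at most $(k+1)\varepsilon N$. By Lemma 2 and Markov's inequality, one can fix a deterministic $\mathcal T$ such that

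$$\sum_{i\in\mathcal T}\mathbf r_i\mathbf r_i^\top\succeq\frac\varepsilon2\mathbf I,\qquad\mathbb E\,\#\{\text{touched indices}\}\le2(k+1)\varepsilon N. \tag{7}$$

In particular, $\mathcal U:=[N]\setminus\mathcal T$ has $(1-o(1))N$ elements.

Let $\mathbb P$ be the model in which the points indexed by $\mathcal T$ are replaced by independent $\gamma$ vectors before $\mathbf B$ is formed. In Steps 2–4, $\mathbb E$ refers to $\mathbb P$. Given $\mathbf V$, the replacement only changes the coordinates $\mathbf z_i$ in (2). Apply Lemma 4 to the vectors $\sqrt{2/\varepsilon}\,\mathbf r_i$, $i\in\mathcal T$, for which $\phi\le D^{-2K}$. It shows that

$$\text{the true law and the }\mathbb P\text{-law of }\big(\mathbf V,\mathbf B,(\mathbf x_i,\ell_i)_{i\in\mathcal U}\big)\text{ are }o(1)\text{ apart in TV}. \tag{8}$$

Now apply Lemma 4 to all the $\mathbf r_i$. Together with (8), it shows that the $\mathbb P$-law of $(\mathbf V,\mathbf B)$ is within $o(1)$ of the law in which $\mathbf B$ is standard Gaussian and independent of $\mathbf V$. Let $L(\mathbf V,\mathbf B)$ be the density of the former with respect to the latter, which exists by (7). Put $\mathcal E:=\{L\le2\}$. Then $\mathbb P(\mathcal E^c)$ is at most twice the TV distance between these laws, so it is $o(1)$.

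**Step 2: Comparison with pure noise.** Add two *spare* labelled points $(\mathbf x,\ell)$ and $(\mathbf x',\ell')$. Given $\mathbf V$, they are drawn from $\mu_{\mathbf V}$ independently of everything else. Below, the labelled points are these two and those indexed by $\mathcal U$. Consider three more laws.

- Under $\mathbb P_1$, the pair $(\mathbf V,\mathbf B)$ is as under $\mathbb P$, and all labelled points are then redrawn independently from $\mu_{\mathbf V}$.
- $\mathbb P_2$ is defined in the same way, except that $\mathbf B$ is standard Gaussian and independent of $\mathbf V$.
- Under $\mathbb P_0$, the matrix $\mathbf B$ and all points are standard Gaussian, the labels are uniform, and all of these are independent.

Call a function *local* if it depends only on $\mathbf B$ and at most $2s+2$ labelled points.

*Claim.* Let $F=\sum_uF_u$ be a finite sum of local functions with $\sum_u\|F_u\|_\infty\le e^{O(\log^2N)}$. If $\mathbb E_2[F\mid\mathbf V,\mathbf B]\ge0$, then

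$$\mathbb E[1_{\mathcal E}F]\le2\,\mathbb E_0F+CD^{-1/3}\Big(1+\sum_u\mathbb E_0|F_u|\Big). \tag{9}$$

To prove the claim, call two laws *close* if their log-likelihood ratio is at most $D^{-1/3}$ in absolute value on an event of probability at least $1-\delta$ under each. The expectations of a bounded $G$ under close laws differ by at most

$$2D^{-1/3}\,\mathbb E'|G|+2\delta\|G\|_\infty, \tag{10}$$

where $\mathbb E'$ refers to either law. Fix a set $\mathcal J$ of $m\le2s+2$ labelled points.

*(a) The laws of $\mathbf V$, $\mathbf B$ and these points under $\mathbb P$ and $\mathbb P_1$ are marginals of close laws.* Form $\tilde{\mathbf B}$ in the same way as $\mathbf B$, but using fresh copies of the points in $\mathcal J\cap\mathcal U$. Replacing $\mathbf B$ by $\tilde{\mathbf B}$ turns the first law into the second.

Condition on $\mathbf V$, on all labelled points and on the copies. By (7), $\mathbf B$ and $\tilde{\mathbf B}$ are then Gaussian, with a common covariance $\succeq\varepsilon\mathbf I/2$. Except with probability $e^{-cD}$, the points in $\mathcal J$ and their copies have norm at most $2\sqrt D$. In that case the two means differ by at most $4mD^{-1/2}$ in Frobenius norm. The log-likelihood ratio is then distributed as $\mathcal N(\pm v/2,v)$ with $v\le D^{-1+o(1)}$. It exceeds $D^{-1/3}$ in absolute value with probability at most $\exp(-D^{1/3-o(1)})$. Both exceptional probabilities are $o(\delta)$.

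*(b) The laws of $\mathbf B$ and these points under $\mathbb P_2$ and $\mathbb P_0$ are marginals of close laws.* Under both laws, $\mathbf B$ is an independent standard Gaussian matrix. Collect the points in a $D\times m$ matrix $\mathbf Y$ and their coordinates $\mathbf z_j$ in a $2\times m$ matrix $\mathbf Z$. Under $\mathbb P_0$, generate $\mathbf Z$ from the labels as in Lemma 1, independently of $\mathbf Y$.

Put $\mathbf H:=\mathbf Y^\top\mathbf Y$. Given $\mathbf Z$ and the labels, the likelihood ratio of $\mathbf Y$ is

$$\prod_{j=1}^m(D-1-j)\cdot\frac{\det(\mathbf I-\mathbf Z\mathbf H^{-1}\mathbf Z^\top)^{(D-m-3)/2}}{\det\mathbf H}\cdot e^{\|\mathbf Z\|_F^2/2} \tag{11}$$

when $\mathbf Z\mathbf H^{-1}\mathbf Z^\top\prec\mathbf I$, and zero otherwise.

To see this, take $\mathbf Y$ standard Gaussian and independent of $\mathbf V$, and set $\mathbf Z=\mathbf V^\top\mathbf Y$. Then $\mathbf Z$ is standard Gaussian, and the law of $\mathbf Y$ given $\mathbf Z$ is the one prescribed by (2), averaged over $\mathbf V$. Given $\mathbf Y$, the matrix $\mathbf Z\mathbf H^{-1/2}$ has the density of Lemma 3. Bayes' rule gives (11) for almost every $\mathbf Z$. It extends to every $\mathbf Z$ by continuity, on testing against continuous functions supported on compact sets of full-rank matrices.

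Under $\mathbb P_0$, $\mathbf H$ is a Wishart matrix with $D$ degrees of freedom. Under $\mathbb P_2$, it is $\mathbf Z^\top\mathbf Z$ plus a Wishart matrix with $D-2$ degrees of freedom. Since $m=O(\log N)$, Gaussian concentration [22] shows that under both laws

$$\|\mathbf Z\|_F^2\le\log^4N,\qquad\|\mathbf H/D-\mathbf I\|\le D^{-1/2}\log^2N,$$

except with probability $e^{-c\log^4N}\le\delta$. On this event,

$$\log\frac{\prod_j(D-1-j)}{\det\mathbf H}\qquad\text{and}\qquad\frac{D-m-3}2\log\det(\mathbf I-\mathbf Z\mathbf H^{-1}\mathbf Z^\top)+\frac{\|\mathbf Z\|_F^2}2$$

are both $O(D^{-1/2}\log^6N)$. This proves (b).

Now $\mathbb P_1$ has density $L$ with respect to $\mathbb P_2$. The hypothesis of the claim therefore gives

$$\mathbb E_1[1_{\mathcal E}F]=\mathbb E_2[1_{\mathcal E}LF]\le2\,\mathbb E_2F.$$

By (b) and (10), also $\mathbb E_1[1_{\mathcal E}|F_u|]\le2\mathbb E_2|F_u|\le4\mathbb E_0|F_u|+4\delta\|F_u\|_\infty$. Apply (10) to each $1_{\mathcal E}F_u$ using (a), and to each $F_u$ using (b). Since $\delta\sum_u\|F_u\|_\infty\le1/N$ for large $N$, the claim follows.

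**Step 3: Replacing the graph by pairwise marks.** Fix $\mathbf B$, an index $i\in\mathcal U$ and a vector $\mathbf x$. Order the pairs $(j,\mathbf y)\in(\mathcal U\setminus\{i\})\times\mathbb R^D$ lexicographically by $(\Delta_{ij}(\mathbf x,\mathbf y;\mathbf B),\,j,\,[\mathbf y]_1)$. Let $\tau_{ij}(\mathbf x,\mathbf y)$ be the mass of the pairs that precede $(j,\mathbf y)$, under the product of counting measure and $\gamma$.

Ties have mass zero, so the normalized rank of a random pair is uniform on $[0,1]$. Indeed, its $p$th moment is the probability that the first of $p+1$ i.i.d. pairs is the largest, which is $1/(p+1)$. Thus, for every interval $\mathcal I\subset[0,|\mathcal U|-1]$,

$$\sum_{j\in\mathcal U\setminus\{i\}}\gamma\{\mathbf y:\tau_{ij}(\mathbf x,\mathbf y)\in\mathcal I\}=\mathrm{length}(\mathcal I). \tag{12}$$

Define the *mark* $w_{ij}(\mathbf x,\mathbf y)$ to be $(\lfloor N\tau_{ij}\rfloor,\omega_{ij})$ if $\tau_{ij}<\Lambda$, and *blank* otherwise. There are $N^{O(1)}$ possible marks. Let $\mathbf W:=(w_{ij}(\mathbf x_i,\mathbf x_j))_{i\ne j\in\mathcal U}$.

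Call $i\in\mathcal U$ *resolved* if row $i$ of $\mathbf W$ has at least $k$ non-blank marks, and no two non-blank marks in it share their first component. Ranks are monotone in the order. Hence, if $i$ is resolved and untouched, row $i$ of $\mathcal G$ can be read from $\mathbf W$.

Let $e_p$ denote the $p$th elementary symmetric polynomial. For $v_j\in[0,1]$, the Bonferroni inequalities give

$$\Big|\prod_j(1-v_j)-\sum_{p<s}(-1)^pe_p(v)\Big|\le e_s(v). \tag{13}$$

For independent $v_j$, the mean of $e_p(v)$ is at most $(\sum_j\mathbb Ev_j)^p/p!$.

Take $v_j=1/2$ if $w_{ij}(\mathbf x_i,\mathbf x_j)$ is non-blank, and $v_j=0$ otherwise. Let $N_i$ count the pairs of non-blank marks in row $i$ that share their first component. The indicator that $i$ is unresolved is at most $2^k\prod_j(1-v_j)+N_i$, and hence at most

$$F:=2^k\Big(\sum_{p<s}(-1)^pe_p(v)+e_s(v)\Big)+N_i.$$

This is a sum of $N^{O(s)}$ bounded local functions. By (12) and (13),

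$$\mathbb E_0F\le2^k\big(e^{-\Lambda/2}+2\Lambda^s/s!\big)+\Lambda/N,\qquad\sum_u\mathbb E_0|F_u|\le Ce^\Lambda.$$

So (9) gives $\mathbb P(\mathcal E,\ i\text{ unresolved})=O(\log^{-5}N)$.

By Markov's inequality, (7) and (8), at most $2N/\log^2N$ indices are touched or unresolved, with probability $1-o(1)$ in the true model. In that case $\mathcal G$ is determined by $\mathbf W$ and a *correction* that lists those indices and their rows. There are only $N^{O(N/\log^2N)}=e^{o(N)}$ possible corrections.

**Step 4: The marks do not reveal the labels.** This step shows that, under $\mathbb P$, the mutual information satisfies

$$\mathrm I\big((\ell_i)_{i\in\mathcal U};\ \mathbf V,\mathbf B,\mathbf W\big)=o(N). \tag{14}$$

Fix $i\in\mathcal U$, and let $j$ range over $\mathcal U\setminus\{i\}$. Let $\mathcal F_i$ be generated by $\mathbf V$, $\mathbf B$ and all $(\mathbf x_j,\ell_j)$. Put $M_j(\mathbf x,\mathbf y):=(w_{ij}(\mathbf x,\mathbf y),w_{ji}(\mathbf y,\mathbf x))$, which is called blank if both of its entries are. Write $M(\mathbf x):=(M_j(\mathbf x,\mathbf x_j))_j$.

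The matrix $\mathbf W$ is determined by $\mathcal F_i$ and $M(\mathbf x_i)$. By the chain rule, the left side of (14) is at most

$$\sum_{i\in\mathcal U}\big(\log K-\mathrm H(\ell_i\mid\mathcal F_i,M(\mathbf x_i))\big).$$

Fix $a\in[K]$ and let $f(\ell):=1\{\ell=a\}-1/K$. Entropy is continuous on the simplex. It therefore suffices to show that $\mathbb E\,|\mathbb E[f(\ell_i)\mid\mathcal F_i,M(\mathbf x_i)]|$ is $o(1)$ on average over $i$.

The comparison in Step 2(a) was conditional on all labelled points. Taking $\mathcal J=\{i\}$ there shows that $(\mathbf x_i,\ell_i)$ may be replaced here by the spare point $(\mathbf x,\ell)$, at a cost of $O(D^{-1/3})$ in TV. It remains to bound the average of

$$\theta_i:=\mathbb E\,\big|\mathbb E[f(\ell)\mid\mathcal F_i,M(\mathbf x)]\big|.$$

Let $\chi_j(\mathbf x)$ indicate that $M_j(\mathbf x,\mathbf x_j)$ is non-blank, and put

$$\lambda_i(\mathbf x):=\sum_j\gamma\{\mathbf y:M_j(\mathbf x,\mathbf y)\text{ is non-blank}\}.$$

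By (12), $\sum_i\int\lambda_i\,d\gamma\le2\Lambda|\mathcal U|$ for every $\mathbf B$. Call $\mathbf x$ *exceptional* if $\lambda_i(\mathbf x)>\Gamma$ or $\sum_j\chi_j(\mathbf x)>s$. Apply (9) to $\lambda_i(\mathbf x)/\Gamma+\sum_j\chi_j(\mathbf x)/s$. It shows that the average over $i$ of $\mathbb P(\mathcal E,\ \mathbf x\text{ exceptional})$ is $O(\Lambda/\Gamma)+o(1)=o(1)$.

Let $\mathcal M$ be the set of all vectors $M=(M_j)_j$ of pairs of marks whose set $\mathcal J(M)$ of non-blank positions has at most $s$ elements. Then $|\mathcal M|=N^{O(s)}$. For $M\in\mathcal M$, define

$$\mathcal C_M:=\{\mathbf x:\ \lambda_i(\mathbf x)\le\Gamma,\ \ M_j(\mathbf x,\mathbf x_j)=M_j\text{ for all }j\in\mathcal J(M)\},$$

$$g_M:=\gamma(\mathcal C_M)+\frac1{|\mathcal M|},\qquad h_M:=\int f(\ell)\,1_{\mathcal C_M}(\mathbf x)\prod_{j\notin\mathcal J(M)}(1-\chi_j(\mathbf x))\,d\mu_{\mathbf V}(\mathbf x,\ell).$$

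Splitting according to the value of $M(\mathbf x)$ gives

$$\theta_i\le\mathbb P(\mathcal E^c)+\mathbb P(\mathcal E,\ \mathbf x\text{ exceptional})+\mathbb E\Big[1_{\mathcal E}\sum_M|h_M|\Big].$$

By the Cauchy–Schwarz inequality, the square of the last term is at most

$$\mathbb E\Big[1_{\mathcal E}\sum_Mg_M\Big]\cdot\mathbb E\Big[1_{\mathcal E}\sum_M\frac{h_M^2}{g_M}\Big]. \tag{15}$$

For the first factor, note that each $g_M$ is local, and that

$$\mathbb E_0\sum_M\gamma(\mathcal C_M)=\mathbb E_0\Big[1\{\lambda_i(\mathbf x)\le\Gamma\}\sum_{p\le s}e_p(\chi(\mathbf x))\Big]\le e^\Gamma. \tag{16}$$

By (9), the first factor is at most $Ce^\Gamma$.

For the second factor, put $v^M:=(\max\{\chi_j(\mathbf x),\chi_j(\mathbf x')\})_{j\notin\mathcal J(M)}$ and

$$F:=\sum_M\frac{1_{\mathcal C_M}(\mathbf x)1_{\mathcal C_M}(\mathbf x')}{g_M}\Big(f(\ell)f(\ell')\sum_{p<s}(-1)^pe_p(v^M)+e_s(v^M)\Big).$$

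By (13), the bracket is at least $f(\ell)f(\ell')\prod_j(1-v_j^M)$. Integrating over the two spare points therefore gives

$$\mathbb E[F\mid\mathcal F_i]\ge\sum_Mh_M^2/g_M\ge0,$$

and the same holds under $\mathbb P_2$. Expanding each $e_p$ writes $F$ as a sum of $N^{O(s)}$ local functions, each bounded by $|\mathcal M|$. Hence (9) applies.

Under $\mathbb P_0$, the factor $f(\ell)f(\ell')$ is centered and independent of everything else, so only the $e_s$ terms contribute to $\mathbb E_0F$. Condition on $\mathbf B$, on $(\mathbf x_j)_{j\in\mathcal J(M)}$ and on $\mathbf x,\mathbf x'\in\mathcal C_M$. The mean of $e_p(v^M)$ is then at most $(2\Gamma)^p/p!$. Using $\gamma(\mathcal C_M)^2/g_M\le\gamma(\mathcal C_M)$ and (16), one obtains

$$\mathbb E_0F\le e^\Gamma\frac{(2\Gamma)^s}{s!}\le e^\Gamma\Big(\frac e{10}\Big)^s\le\frac{e^\Gamma}D,\qquad\sum_u\mathbb E_0|F_u|\le e^{3\Gamma}.$$

By (9), the product (15) is at most $Ce^{4\Gamma}D^{-1/3}=CD^{-2/15}$. This proves (14).

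**Step 5: Conclusion.** Given $(\mathbf V,\mathbf B,\mathbf W)$, run the last stage of the scheme on every graph obtainable from $\mathbf W$ and a correction, and apply every permutation of $[K]$ to the outputs. This gives a list of $e^{o(N)}$ labellings. For fixed $\eta>0$, let $\mathcal A$ be the event that some member of the list is correct on at least a fraction $1/K+\eta$ of $\mathcal U$.

If the labels were independent of $(\mathbf V,\mathbf B,\mathbf W)$, Hoeffding's inequality would bound the probability of $\mathcal A$ by $\exp(o(N)-2\eta^2|\mathcal U|)$. The data processing inequality for relative entropy and (14) now give

$$\mathbb P(\mathcal A)\le\frac{o(N)+\log2}{2\eta^2|\mathcal U|-o(N)}=o(1).$$

By (8), $\mathcal A$ also has probability $o(1)$ in the true model. By Step 3, the list contains the output of the scheme and all its permutations, with probability $1-o(1)$. The expected accuracy is therefore at most $1/K+\eta+|\mathcal T|/N+o(1)$. Since $\eta$ is arbitrary, the theorem follows. $\blacksquare$

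#### Proof of Theorem 2

By polarization, each entry of $\mathsf M$ is a fixed linear combination of moments $\mathbb E(\mathbf u^\top\mathbf x)^{2K}$, where $\mathbf u$ is a signed sum of $2K$ standard basis vectors. There are at most $(2D)^{2K}$ such $\mathbf u$. For each one, apply Lemma 5 with $y_i=\mathbf u^\top\mathbf x_i/(2K\kappa)$ and $t=\kappa^{K+1}$. The input of the estimator is $\mathbf B^\top\mathbf u/(2K\kappa)$. With probability at least $1-C\kappa^{-2}$, the resulting estimate satisfies $\|\hat{\mathsf M}-\mathsf M\|_F\le\kappa^C\Phi^{-1/2}$. Assume this from now on.

With $\mathsf M$ in place of $\hat{\mathsf M}$, the objective of Algorithm 1 vanishes at the true projectors. Hence, for a fresh point $\mathbf x$,

$$\mathbb E_{\mathbf x}\prod_a\|(\mathbf I-\hat{\boldsymbol\Pi}_a)\mathbf x\|^2\le2D^{K/2}\|\hat{\mathsf M}-\mathsf M\|_F\le\kappa^C\Phi^{-1/2}. \tag{17}$$

Put $\zeta:=\kappa^{-6}$. Suppose that some $a$ has $\|(\mathbf I-\hat{\boldsymbol\Pi}_{a'})\boldsymbol\Pi_a\|>\zeta$ for all $a'$. The top right singular vectors $\mathbf v_{a'}\in\mathcal S_a$ of these matrices satisfy $\|(\mathbf I-\hat{\boldsymbol\Pi}_{a'})\mathbf x\|\ge\zeta|\mathbf v_{a'}^\top\mathbf x|$ on $\mathcal S_a$. Given $\ell=a$, condition 4 shows that all $|\mathbf v_{a'}^\top\mathbf x|$ exceed $1/(2K\kappa)$ with probability at least $1/2$. The left side of (17) is then at least $(2\kappa)^{-1}(\zeta/(2K\kappa))^{2K}$, which is impossible for large $C_0$. So there is a map $\pi:[K]\to[K]$ with $\|(\mathbf I-\hat{\boldsymbol\Pi}_{\pi(a)})\boldsymbol\Pi_a\|\le\zeta$ for all $a$.

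Order the subspaces so that $d_1\ge\dots\ge d_K$. Suppose inductively that $\pi$ is injective and preserves dimensions on $\{1,\dots,a-1\}$. Equality of the ranks gives $\|\hat{\boldsymbol\Pi}_{\pi(a')}-\boldsymbol\Pi_{a'}\|\le\zeta$ for $a'<a$. If $\pi(a)=\pi(a')$, then $\|(\mathbf I-\boldsymbol\Pi_{a'})\boldsymbol\Pi_a\|\le2\zeta$, contrary to condition 3. So $\pi(a)$ is a new index, and $d_{\pi(a)}\le d_a$. Since $\zeta<1$, also $d_{\pi(a)}\ge d_a$. It follows that $\pi$ is a permutation, with $\|\hat{\boldsymbol\Pi}_{\pi(a)}-\boldsymbol\Pi_a\|\le\zeta$ for all $a$.

A point with label $a$ thus receives the code $\mathbf e_{\pi(a)}$, unless $\|(\mathbf I-\boldsymbol\Pi_{a'})\mathbf x_i\|\le2\zeta\|\mathbf x_i\|$ for some $a'\ne a$. This last event does not involve $\mathbf B$. By condition 3, it requires either $\|\mathbf x_i\|>\kappa^2$, or $|\mathbf v^\top\mathbf x_i|\le2\zeta\kappa^3$ for one of $K-1$ fixed unit vectors $\mathbf v\in\mathcal S_a$. By conditions 1 and 4, its probability is at most $C\kappa^{-2}$.

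Recall that $N\ge\Phi\ge\kappa^{C_0}$. By the Markov and Chebyshev inequalities, with probability at least $1-C/\kappa$, at most $N/(4\kappa)$ points receive a wrong code and every cluster has at least $N/(2\kappa)$ points. Each code is then used more than $k$ times. Every point has all its neighbors among the points with the same code, and is joined to the lowest-indexed other such point. The connected components are therefore exactly the code classes. $\blacksquare$

#### Proof of Proposition 1

Scale a Gaussian or Rademacher $\mathbf R$ to have entries of unit variance, and let $\mathbf r_i^\top$ be its rows. With probability $1-o(1)$, one has $\mathbf R^\top\mathbf R\succeq N\mathbf I/2$ and $\max_i\|\mathbf r_i\|^2\le C(n+\log N)$; see [22]. Then $[\mathbf P]_{ii}\le Cn\log N/N$, and $\mathbf A_i:=\sum_{j\ne i}\mathbf r_j\mathbf r_j^\top\succeq N\mathbf I/4$.

For $j\ne i$, the Sherman–Morrison formula gives $|[\mathbf P]_{ij}|\le|\mathbf r_i^\top\mathbf A_i^{-1}\mathbf r_j|$. The vector $\mathbf r_i$ is independent of $(\mathbf A_i,\mathbf r_j)$. A subgaussian tail bound and a union bound thus give, with probability $1-o(1)$,

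$$\max_{i\ne j}|[\mathbf P]_{ij}|\le C\sqrt n\,\log N/N.$$

For a Hadamard sketch, $[\mathbf P]_{ii}=n/N$. For $i\ne j$, $N[\mathbf P]_{ij}$ is a sum of $n$ draws without replacement from a balanced population of signs, so Hoeffding's inequality gives the same bound. In all three cases, the upper bound follows by summing $2K$th powers and using $2K-2\ge K$. The lower bound is (3).

For a sparse embedding, let $N_l$ be the number of nonzero entries in column $l$. By the Chernoff bound, all $N_l$ are $\Theta(N/n)$ with probability $1-o(1)$. Up to a permutation, $\mathbf P$ is block diagonal, with $N_l\times N_l$ blocks of entries $\pm1/N_l$. Hence $\Phi=\sum_lN_l^{2-2K}=\Theta(n^{2K-1}/N^{2K-2})$.

For column sampling, $\mathbf P$ is diagonal with $n$ ones. $\blacksquare$

#### Proof of Corollary 1

If $\beta<\beta^*$, Proposition 1 gives $\Phi\le N^{-\Omega(1)}\le D^{-4K}$ with probability $1-o(1)$. Apply Theorem 1 conditionally on $\mathbf R$, average over $\mathbf R$, and fix a $\mathbf V$ whose expected accuracy is at most the average. If $\beta>\beta^*$, then $\Phi\ge N^{\Omega(1)}\ge D^{C_0}$ with probability $1-o(1)$, and Theorem 2 applies with $\kappa=D$. $\blacksquare$

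## References

[1] P. A. Traganitis and G. B. Giannakis, "Sketched subspace clustering," *IEEE Trans. Signal Processing*, 2018; arXiv:1707.07196.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 35, no. 11, 2013.

[3] G. Liu, Z. Lin, and Y. Yu, "Robust subspace segmentation by low-rank representation," in *Proc. ICML*, 2010.

[4] C. Lu, H. Min, Z. Zhao, L. Zhu, D. Huang, and S. Yan, "Robust and efficient subspace segmentation via least squares regression," in *Proc. ECCV*, 2012.

[5] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," arXiv:1507.07105.

[6] Y. Wang, Y.-X. Wang, and A. Singh, "A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data," arXiv:1610.07650.

[7] D. Pimentel-Alarcón, L. Balzano, and R. Nowak, "Necessary and sufficient conditions for sketched subspace clustering," in *Proc. Allerton Conf.*, 2016.

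[8] J. Nelson and H. L. Nguyen, "Lower bounds for oblivious subspace embeddings," arXiv:1308.3280.

[9] Y. Li, R. Wang, and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," arXiv:1904.05543.

[10] G. Dexter, P. Drineas, D. P. Woodruff, and T. Yasuda, "Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming," arXiv:2310.19068.

[11] S. Arora and A. Risteski, "Provable benefits of representation learning," arXiv:1706.04601.

[12] Z. Fan, Y. Shen, H. Wang, and Y. Wu, "Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity," arXiv:2608.16771.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[14] S. Chen, J. Li, and Z. Song, "Learning mixtures of linear regressions in subexponential time via Fourier moments," arXiv:1912.07629.

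[15] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

[16] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 27, no. 12, 2005.

[17] A. D. Barbour, "Asymptotic expansions based on smooth functions in the central limit theorem," *Probability Theory and Related Fields*, vol. 72, 1986.

[18] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[19] L. M. J. Bazzi, "Polylogarithmic independence can fool DNF formulas," *SIAM J. Computing*, vol. 38, no. 6, 2009.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[21] M. L. Eaton, *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

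[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
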